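# Understanding Contrastive Learning with Many Negatives: A Sharp Covariance Operator Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Yu, Chen and Ganguli showed that InfoNCE with a single negative updates each layer of a deep ReLU network through a positive semi-definite (PSD) covariance operator. Their residue is of first order in the augmentation noise. We prove a covariance operator theorem for any number $H$ of negatives, with a residue of second order. Its coefficient grows like $\sqrt H$, and no choice of pair weights can improve this rate. For $H\ge2$ the operator also contains an indefinite *hubness* term, which can remain of leading order even when the outputs are perfectly invariant. We further treat the hard triplet loss and $\ell_2$-normalized outputs, and show that only linear contrastive losses always give a PSD operator.

## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) learn strong representations without labels, but few rigorous results describe what their gradients do inside a deep nonlinear network. One that needs no model of the data is the covariance operator theorem of Tian et al. (2020, Theorem 4). It says that the update of any layer is its weight vector multiplied by a PSD matrix plus a residue. The PSD matrix measures how augmentation-averaged features vary across data points.

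That theorem allows one negative per anchor, whereas InfoNCE (van den Oord et al., 2018) is used with thousands. For $H>1$ its authors give a heuristic that treats the softmax normalizer as constant. They also leave the hard triplet loss and output normalization open. Later work either gives an exact but indefinite formula, or proves positivity after changing the loss (Section 2).

In this paper we analyze the unmodified loss for every $H$. Let $\sigma_f$ and $\sigma_K$ measure how much augmentation moves the outputs and their Jacobians.

1. **Upper bounds.** The operator is a PSD covariance operator, plus a hubness term, plus a residue of order $\sqrt H\sigma_f\sigma_K$ (Theorem 1). The weight update itself is given by the PSD part alone, up to second order (Theorem 2). The second-order rate improves the original theorem already at $H=1$.
2. **Lower bounds.** These rates are optimal. At temperature $\tau$, the residue is negligible in the worst case exactly when $\sigma_f^2\ll\tau/\sqrt H$ (Theorem 3).
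3. **Other losses.** For the triplet loss we give an optimal bound that stays finite as $\tau\to0$ (Theorem 4). No nonlinear contrastive loss has an operator that is always PSD (Theorem 5).

All proofs are in the Appendix.

## 2 Related Works

Much of the theory of contrastive learning concerns minimizers of the loss (Wang & Isola, 2020; HaoChen et al., 2021), including minimizers under class imbalance (Nguyen et al., 2026). Cai et al. (2026) bound the size of the InfoNCE gradient uniformly in the number of negatives and study its large-batch limit.

Three papers continue the operator approach and are closest to ours. Jing et al. (2022) write the InfoNCE operator of a linear network, with any number of negatives, as a difference of two PSD matrices. Tian (2022) extends this *contrastive covariance* to general encoders and losses. We start from their identity, which does not say how close the difference is to a covariance of augmentation-averaged features. Tian (2023) proves that it is such a covariance when the pair weights are replaced by a symmetric kernel of the un-augmented samples. He notes that InfoNCE differs in two ways: its weights depend on the augmented views, and they are asymmetric. We determine the effect of both differences.

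Our row estimate (A1) is a form of the logarithmic bound that Kim et al. (2021) use for $\ell_2$ self-attention. They show that such attention is Lipschitz when queries and keys are tied, and not in general otherwise. The two views in InfoNCE are untied, which is the main difficulty in Lemmas 1 and 2. Tian (2023) also uses the positive definiteness of the Gaussian kernel. The word *hubness* comes from the nearest-neighbor literature (Radovanović et al., 2010).

## 3 Overall framework

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{sq}(A)=AA^\top$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

Fix a bias-free ReLU network with output $f$, and one layer with weights $w=\mathrm{vec}(W_l)$. The *connection* of Tian et al. (2020) is $K(y)=f_{l-1}(y)\otimes J_l(y)^\top$. Here $f_{l-1}$ is the input to the layer, and $J_l$ is the Jacobian of $f$ with respect to the layer's pre-activation. With derivatives computed by backpropagation,
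$$K^\top=\partial f/\partial w,\qquad K^\top w=f .$$
As in their proof, we assume $\|K(y)\|\le M$ for all views $y$.

A data point $x\sim p$ has views $y\sim p_{\rm aug}(\cdot|x)$. Let $\bar f(x)$ and $\bar K(x)$ be averages over these views, and put
$$S(x)=\mathbb E[\mathrm{sq}(K-\bar K)\mid x],\qquad \sigma_K^2=\|\mathbb E S(x)\|,\qquad \sigma_f^2=\mathbb E|f-\bar f|^2 .$$
Then $\sigma_K\le M$ and $\sigma_f\le|w|\sigma_K$.

**Losses.** An example consists of two views $y_0,y_+$ of a point $x$, and views $y_1,\dots,y_H$ of independent points $x_1,\dots,x_H$. Views are independent given the data points. Subscripts denote evaluation at a view. Let $r_+=\frac12|f_0-f_+|^2$ and $r_k=\frac12|f_0-f_k|^2$. We call $L(r_+,r_1,\dots,r_H)$ a *contrastive loss* if
$$\alpha_k:=-\partial L/\partial r_k\ge0,\qquad \partial L/\partial r_+=\textstyle\sum_k\alpha_k .\tag{1}$$
For InfoNCE,
$$\alpha_k=\frac1\tau\,\frac{e^{-r_k/\tau}}{e^{-r_+/\tau}+\sum_je^{-r_j/\tau}} .$$

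**The exact operator.** By the chain rule, the expected negative gradient is $\Delta w=\mathrm{OP}\,w$, where
$$\mathrm{OP}=\mathbb E\sum_k\alpha_k\big[\mathrm{sq}(K_0-K_k)-\mathrm{sq}(K_0-K_+)\big].$$
This is the contrastive covariance, written for one layer. Tian et al. (2020) differentiate through the anchor $y_0$ only, which gives
$$\mathrm{OP}^{\rm anc}=\mathbb E\sum_k\alpha_kK_0(K_+-K_k)^\top .$$
We treat both operators. Their spectra matter because the update amplifies components of $w$ along positive directions and damps those along negative ones.

**Definition 1 (Pair weight and hubness).** Let
$$\xi(x,x')=H\,\mathbb E[\alpha_1\mid x,\ x_1=x'],\qquad h(x)=\mathbb E_{x'}[\xi(x',x)-\xi(x,x')].$$
With $x,x'\sim p$ independent, define
$$\mathrm{COV}=\mathbb E\big[\xi(x,x')\,\mathrm{sq}(\bar K(x)-\bar K(x'))\big],\qquad \mathrm{HUB}=\mathbb E[h(x)S(x)],$$
$$\mathrm{COV}^{\rm anc}=\mathbb E\big[\xi(x,x')\,\bar K(x)(\bar K(x)-\bar K(x'))^\top\big].$$

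The covariance operator $\mathrm{COV}$ is PSD. The hubness $h(x)$ is the weight that $x$ receives as a negative, minus the weight it hands out as an anchor. It has mean zero.

## 4 The Covariance Operator with Many Negatives

Two dimensionless quantities control the residue:
$$u=\frac{H^{1/4}\sigma_f}{\sqrt\tau},\qquad \kappa=\frac{H^{1/4}\sigma_K}{M}.$$
The next two theorems hold for InfoNCE at every layer, every value of the weights, and every $H\ge1$ and $\tau>0$.

**Theorem 1 (Covariance operator for any $H$).** We have
$$\mathrm{OP}=\mathrm{COV}+\mathrm{HUB}+\theta,\qquad \mathrm{OP}^{\rm anc}=\mathrm{COV}^{\rm anc}+\theta^{\rm anc},$$
where
$$\|\theta\|,\ \|\theta^{\rm anc}\|\ \lesssim\ \frac{M^2}{\tau}\,u\,\min(\kappa,1).$$
Moreover $\mathbb E|\xi-\xi^0|\lesssim u^2/\tau$, where $t(x,x')=e^{-|\bar f(x)-\bar f(x')|^2/2\tau}$ and
$$\xi^0(x,x')=\frac H\tau\,\mathbb E_{x_2,\dots,x_H}\frac{t(x,x')}{1+t(x,x')+\sum_{k=2}^Ht(x,x_k)} .$$
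Hence using the explicit weight $\xi^0$ in Definition 1 adds $O(M^2u^2/\tau)$ to the residues.

Intuitively, $\mathrm{COV}$ amplifies features that survive augmentation, while $\mathrm{HUB}$ acts on those that do not. It amplifies them at points that are popular negatives and damps them at unpopular ones. Section 5 shows that $\mathrm{HUB}$ can be large. Its action on the current weights is nevertheless small.

**Theorem 2 (The PSD operator drives the update).**
$$|\Delta w-\mathrm{COV}\,w|\ \lesssim\ \frac M{\sqrt\tau}\,u\Big(u+\min\big(\kappa,\sqrt{\log(H+1)}\big)\Big).$$

One might hope that better pair weights would remove the growth in $H$. They cannot.

**Theorem 3 (Optimality).** Fix $H\ge1$, positive $\tau,M,\kappa_*$, and $0<u_*\le1$. There are a one-layer linear network with at most $\log^2H+3$ outputs, and finitely supported data and augmentation distributions, with $\|K\|\le M$, $u\le u_*$ and $\kappa\le\kappa_*$, such that
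$$\|\theta\|,\ \|\theta^{\rm anc}\|\gtrsim\frac{M^2}\tau u_*\min(\kappa_*,1),\qquad |\Delta w-\mathrm{COV}\,w|\gtrsim\frac M{\sqrt\tau}u_*\big(u_*+\min(\kappa_*,1)\big).$$
These bounds hold even if $\xi$ and $h$ are replaced by arbitrary real functions.

So the residue bound of Theorem 1 is sharp throughout $u\le1$. At $u_*=\kappa_*=1$ the residue reaches order $M^2/\tau$, the largest possible order of $\mathrm{OP}$ itself. For $u\le1$, Theorem 2 is sharp when $\kappa\le1$, and sharp up to $\sqrt{\log(H+1)}$ otherwise.

### 4.1 Discussion and Remarks

**Comparison at $H=1$.** Here $\xi^0$ is symmetric. With this weight, $\mathrm{HUB}=0$ and $\mathrm{COV}^{\rm anc}=\frac12\mathrm{COV}$. This is the operator of Tian et al. (2020), with $\bar f(x)$ in place of $f(x)$ in the weight. The substitution removes a bias term that appears in their proof.

Their residue is linear in the augmentation noise, while ours is
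$$O\big(M\sigma_K\sigma_f\tau^{-3/2}+M^2\sigma_f^2\tau^{-2}\big).$$
Their linear term carries a factor $|f(x)-f(x')|$, so it can still be the smaller bound when all outputs nearly coincide.

**Where $\sqrt H$ comes from.** Consider a point at the center of a cloud of nearly orthogonal points of equal norm. If its kernel value with each of them is $t$, their kernel values with one another are about $t^2$. At $t=H^{-1/2}$, the center collects a total softmax weight of order $\sqrt H$. A small amount of augmentation noise, concentrated on such points, then affects most anchors.

**Finite batches.** The proofs of Theorems 1 and 2 condition on $H+1$ data points. They therefore also apply to a fixed batch in which each point serves once as the anchor. Expectations over data points then become batch averages.

**Normalization and milder regimes.** With $\ell_2$-normalized outputs, $\Delta w$ is orthogonal to $w$ (Tian, 2022). A nonzero update then cannot be a PSD matrix times $w$. Part (a) below gives the appropriate replacement, and part (b) applies with $D=2$.

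**Corollary 1.**

(a) Let $f$ be any bounded encoder with Jacobian $K^\top$ and $\|K\|\le M$. Then Theorem 2 holds with $\mathrm{COV}\,w$ replaced by
$$\mathbb E\big[\xi(x,x')(\bar K(x)-\bar K(x'))(\bar f(x)-\bar f(x'))\big].$$

(b) Suppose the outputs lie in a set of diameter $D$, and let $\Lambda_D=(1+D^2/\tau)e^{D^2/2\tau}$. Replace $H^{1/4}$ by $\Lambda_D^{1/2}$ in $u$ and $\kappa$. Then Theorem 1 still holds, and the error in Theorem 2 or in (a) is $\lesssim Mu(u+\kappa)/\sqrt\tau$.

(c) If $|f-\bar f|\le s_f$ and $\|K-\bar K\|\le s_K$ almost surely, then $\|\theta\|\lesssim\sqrt{\log(H+1)}\,Ms_Ks_f\,\tau^{-3/2}$.

### 4.2 More general loss functions

The soft triplet loss with margin $r_0\ge0$ has $H=1$ and $\alpha_1=\mathrm{sig}((r_+-r_1+r_0)/\tau)$, where $\mathrm{sig}$ is the logistic function. The hard loss is the case $\tau=0$, $r_0>0$, with $\alpha_1=\mathbf 1[r_+-r_1+r_0>0]$. The bound of Tian et al. (2020) diverges as $\tau\to0$.

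**Theorem 4 (Triplet losses).** Let $\omega=\min(1,\sigma_f\sqrt{r_0+\tau}/\tau)$, with $\omega=1$ when $\tau=0$. Then
$$\|\mathrm{OP}-\mathrm{COV}\|,\ \|\mathrm{OP}^{\rm anc}-\mathrm{COV}^{\rm anc}\|\lesssim M\sigma_K\,\omega .$$
For any prescribed upper bounds $\sigma_f>0$ and $0<\sigma_K\le M$, some linear network attains this rate.

If $\tau=0$ and
$$\mathbb P_{x'}\Big(\big||\bar f(x)-\bar f(x')|-\sqrt{2r_0}\big|\le t\Big)\le\rho t\quad\text{for all $x$ and all $t\ge0$},$$
then the upper bound also holds with $\omega=\sqrt{\rho\sigma_f}$.

For the simple loss $r_+-r_1$, Tian et al. (2020, Theorem 3) show that the operator is exactly PSD. We prove the converse.

**Theorem 5 (Only linear losses are always PSD).** Let $L$ be continuously differentiable on $[0,\infty)^{H+1}$, symmetric in the negatives, and satisfy (1). Then $\mathrm{OP}$ is PSD for all networks, data and augmentations if and only if
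$$L=A\Big(r_+-\frac1H\sum_kr_k\Big)+\text{const}\quad\text{for some }A\ge0.$$

## 5 Feature Emergence under Class Imbalance

To study which features emerge, Tian et al. (2020) use models in which augmentation keeps a latent variable $z_0$ and redraws all the others. Their binary hierarchical latent tree model is an example. They analyze the simple loss only. For binary $z_0$, Theorem 1 gives the InfoNCE operator.

**Corollary 2.** Let $z_0\in\{0,1\}$ have probabilities $p_0\le p_1$, and let $t=e^{-|\bar f(1)-\bar f(0)|^2/2\tau}$. Up to a residue of norm $\lesssim M^2u(u+\min(\kappa,1))/\tau$,
$$\mathrm{OP}=c_+\,\mathrm{sq}(\bar K(1)-\bar K(0))+c_-\big(S(1)-S(0)\big),$$
where
$$c_+\ge\frac{t\,p_0p_1}\tau,\qquad c_-\ge\frac{H(H-1)}{(H+1)^2}\cdot\frac{t(1-t)\,p_0p_1(p_1-p_0)}\tau .$$

The first term is a multiple of the operator for the simple loss. The second amplifies nuisance features of the majority class and damps those of the minority class.

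For example, take a linear network with perfectly invariant outputs, $t=\frac12$ and $p_1=\frac23$. Let one input coordinate, which the network ignores, be a random $\pm M/2$ on the minority class and $0$ on the majority class. The residue vanishes because $u=0$. Yet for every $H\ge2$, $\mathrm{OP}$ has an eigenvalue at most $-M^2/(972\tau)$. So the hubness term cannot be dropped from Theorem 1, and the softmax normalizer cannot in general be treated as constant.

## 6 Conclusion and Future Works

We extended the covariance operator theorem to any number of negatives, improved its residue to second order, and determined the optimal dependence on $H$. The results describe the expected update at arbitrary weights. They do not show that training makes $\sigma_f$ small, which is the natural next question. Also open are the logarithmic gap in Theorem 2 for $\kappa>1$ and the best dependence on $\tau$ for normalized outputs.

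# Appendix

## A Lemmas

Let $N\ge2$ and $\varphi(a,b)=e^{-|a-b|^2/2}$. For points $a_i,b_i$ ($1\le i\le N$) in a Euclidean space of any dimension, put
$$Z_i=\sum_j\varphi(a_i,b_j),\qquad P_{ij}=\frac{\varphi(a_i,b_j)}{Z_i},\qquad d_{ij}=a_i-b_j,\qquad \ell_i=|d_{ii}|.$$

**Lemma 1 (Row and column bounds).** For all $i,j$ and every unit vector $\nu$,
$$\sum_jP_{ij}|d_{ij}|^2\le\ell_i^2+2\log N,\tag{A1}$$
$$\sum_iP_{ij}\big(1+\langle d_{ij},\nu\rangle^2\big)\lesssim\sqrt N+\sum_i\ell_i^2.\tag{A2}$$

*Proof.* We have $P_{ij}\le P_{ij}/P_{ii}=e^{(\ell_i^2-|d_{ij}|^2)/2}$. Thus $|d_{ij}|^2\le\ell_i^2+2\log(1/P_{ij})$. Each row has entropy at most $\log N$, which gives (A1).

For (A2), translate so that $b_j=0$. Let $R_i=|a_i|$ and $I=\{i:\ell_i(1+R_i)\le1\}$.

*Indices outside $I$.* We claim $P_{ij}(1+R_i^2)\lesssim\ell_i^2$. If $R_i\le2\ell_i$, then $\ell_i>\frac12$, so $1+R_i^2\le8\ell_i^2$. If $R_i>2\ell_i$, then $P_{ij}\le e^{-3R_i^2/8}$. Since $1<\ell_i^2(1+R_i)^2$, we get
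$$P_{ij}(1+R_i^2)\le\ell_i^2(1+R_i)^4e^{-3R_i^2/8}\lesssim\ell_i^2.$$

*Indices in $I$.* Here $\ell_i\le1$, so $Z_i\ge e^{-1/2}$. For $i,k\in I$ with $R_i\le R_k$,
$$|a_i-b_k|^2\le|a_i-a_k|^2+4R_k\ell_k+\ell_k^2\le|a_i-a_k|^2+4 .$$
Hence $\varphi(a_i,a_k)\le e^2\varphi(a_i,b_k)$.

Let $F(y)=\sum_{i\in I}\varphi(a_i,y)/Z_i$. The kernel $\varphi$ is positive definite and $\varphi(y,y)=1$. By Cauchy–Schwarz, for every $y$,
$$F(y)^2\le\sum_{i,k\in I}\frac{\varphi(a_i,a_k)}{Z_iZ_k}\le2e^{5/2}\sum_{i\in I}\frac1{Z_i}\sum_{k\in I:\,R_k\ge R_i}\varphi(a_i,b_k)\le2e^{5/2}N .$$
Finally, $1+t^2\le2\cosh t$ gives
$$\sum_{i\in I}P_{ij}\big(1+\langle a_i,\nu\rangle^2\big)\le e^{1/2}\big(F(\nu)+F(-\nu)\big)\lesssim\sqrt N.\qquad\square$$

For a family of $2N$ vectors $z=(z_i^a,z_i^b)_i$, write $z_{ij}=z_i^a-z_j^b$. Let $|z|$ be the Euclidean norm of the whole family and $|z|_\infty$ the largest norm of a member.

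Fix points $m_i$ and a family $\delta$, and set $\epsilon=|\delta|$. Along the path
$$a_i=m_i+t\delta_i^a,\qquad b_i=m_i+t\delta_i^b,\qquad 0\le t\le1,$$
let $P(t)$ be the matrix above, and let
$$G_t(z)=\sum_{i,j}\big(P_{ij}(t)-\mathbf 1_{i=j}\big)\langle d_{ij}(t),z_{ij}\rangle .$$

**Lemma 2 (Stability).** For every $\delta$ and $z$, and all nonnegative $c,c'\in\mathbb R^N$:

(a) $\sum_{ij}|P_{ij}(1)-P_{ij}(0)|(c_i+c_j')\lesssim\sqrt N\,\epsilon\,|(c,c')|$.

(b) $\sum_{ij}|P_{ij}(1)-P_{ij}(0)|\lesssim N^{3/4}\epsilon$.

(c) $\sum_{ij}|P_{ij}(1)-P_{ij}(0)-\dot P_{ij}(0)|\lesssim\sqrt N\,\epsilon^2$.

(d) $|G_1(z)-G_0(z)|\lesssim\epsilon\,\min\big(\sqrt N\,|z|,\ N^{3/4}\sqrt{\log N}\,|z|_\infty\big)$.

*Proof.* Along the path, $\sum_i\ell_i^2\le2\epsilon^2$. By Lemma 1 there is $\Lambda\lesssim\sqrt N+\epsilon^2$ that bounds, for all $t$, the sums $\sum_jP_{ij}(1+|d_{ij}|^2)$ and the left side of (A2). Define
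$$[z]^2=\sum_{ij}P_{ij}\big(|z_{ij}|^2+\langle d_{ij},z_{ij}\rangle^2\big).$$
Using the row bound for $z^a,c$ and the column bound for $z^b,c'$, we get
$$[z]^2\le2\Lambda|z|^2,\qquad\sum_{ij}P_{ij}(c_i+c_j')^2\le2\Lambda|(c,c')|^2.\tag{A3}$$
Summing (A1) over $i$ also gives
$$[z]^2\lesssim|z|_\infty^2(N\log N+\epsilon^2).\tag{A4}$$

The term $\sum_i\langle d_{ii},z_{ii}\rangle$ in $G_t$ has size at most $2\epsilon|z|\le2\epsilon\sqrt{2N}|z|_\infty$. So for (d) it suffices to treat $T_t=\sum_{ij}P_{ij}\langle d_{ij},z_{ij}\rangle$.

Differentiating the softmax gives
$$\dot P_{ij}=P_{ij}\zeta_{ij},\qquad\zeta_{ij}=-\langle d_{ij},\delta_{ij}\rangle+\sum_kP_{ik}\langle d_{ik},\delta_{ik}\rangle,$$
$$\ddot P_{ij}=P_{ij}\Big(\psi_{ij}-\sum_kP_{ik}\psi_{ik}\Big),\qquad\psi_{ij}=\zeta_{ij}^2-|\delta_{ij}|^2,$$
$$\dot T=\sum_{ij}P_{ij}\big(\zeta_{ij}\langle d_{ij},z_{ij}\rangle+\langle\delta_{ij},z_{ij}\rangle\big).$$
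A variance is at most a second moment, so $\sum_{ij}P_{ij}(\zeta_{ij}^2+|\delta_{ij}|^2)\le[\delta]^2\le2\Lambda\epsilon^2$. With Cauchy–Schwarz this yields
$$\begin{gathered}\sum|\dot P_{ij}|(c_i+c_j')\le2\Lambda\epsilon|(c,c')|,\qquad\sum|\dot P_{ij}|\le\sqrt{2\Lambda N}\,\epsilon,\\ \sum|\ddot P_{ij}|\le4\Lambda\epsilon^2,\qquad|\dot T|\le\sqrt{2\Lambda}\,\epsilon\,[z].\end{gathered}\tag{A5}$$

*Case $\epsilon^2\le\sqrt N$.* Then $\Lambda\lesssim\sqrt N$. Integrating (A5), and bounding $[z]$ by (A3) or (A4), proves all four claims.

*Case $\epsilon^2>\sqrt N$.* Then $\Lambda\lesssim\epsilon^2$ and $N\le N^{3/4}\epsilon\le\sqrt N\epsilon^2$. We bound the endpoints separately, using $\sum_{ij}P_{ij}=N$.

- For (a), Cauchy–Schwarz and (A3) give $\sum P_{ij}(c_i+c_j')\le\sqrt{2\Lambda N}\,|(c,c')|$.
- The left side of (b) is at most $2N$.
- The left side of (c) is at most $2N+\sqrt{2\Lambda N}\,\epsilon$.
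- For (d), use $|T_t|\le\sqrt N\,[z]$ with (A3) or (A4). $\square$

The last lemma holds for any contrastive loss with bounded weights $\alpha_k$ that is symmetric in the negatives. Define $\theta$ and $\theta^{\rm anc}$ by the identities in Theorem 1. For unit vectors $v,v'$ and a view $y$ of $x$, let
$$\beta=\mathbb E_{\tilde y\sim p_{\rm aug}(\cdot|x)}\Big[|(K(y)-K(\tilde y))^\top v|+|(K(y)-K(\tilde y))^\top v'|\Big].$$
Then $\beta\le4M$ and $\mathbb E\beta^2\le8\sigma_K^2$.

**Lemma 3 (The residue is a conditional covariance).** If the $\alpha_k^0$ are bounded and depend only on the data points, then
$$|v^\top\theta v'|,\ |v^\top\theta^{\rm anc}v'|\le2M\,\mathbb E\sum_k|\alpha_k-\alpha_k^0|\,(\beta_0+\beta_++\beta_k).$$

*Proof.* Let $Y_k=v^\top[\mathrm{sq}(K_0-K_k)-\mathrm{sq}(K_0-K_+)]v'$. Its expectation given the data points is
$$\bar Y_k=v^\top\big[\mathrm{sq}(\bar K(x)-\bar K(x_k))+S(x_k)-S(x)\big]v'.$$
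By Definition 1, $\mathbb E\sum_k\alpha_k\bar Y_k=v^\top(\mathrm{COV}+\mathrm{HUB})v'$. Also $\mathbb E\,\alpha_k^0(Y_k-\bar Y_k)=0$. Therefore
$$v^\top\theta v'=\mathbb E\sum_k(\alpha_k-\alpha_k^0)(Y_k-\bar Y_k).$$

Now $Y_k$ is a function of the vectors $K^\top v$ and $K^\top v'$ at three views. On the ball of radius $M$ it is $2M$-Lipschitz in each of these six vectors. Redrawing the three views and averaging gives $|Y_k-\bar Y_k|\le2M(\beta_0+\beta_++\beta_k)$.

For $\theta^{\rm anc}$ take $Y_k=v^\top K_0(K_+-K_k)^\top v'$. It has the same Lipschitz bound, and $\bar Y_k=v^\top\bar K(x)(\bar K(x)-\bar K(x_k))^\top v'$. $\square$

## B The Covariance Operator (Section 4)

### B.1 Theorem 1

Let $N=H+1$ and $s=\sigma_f/\sqrt\tau$. Draw $N$ independent data points $x_i$, each with two views $y_i^a,y_i^b$. Apply Appendix A with
$$m_i=\frac{\bar f(x_i)}{\sqrt\tau},\qquad m_i+\delta_i^a=\frac{f(y_i^a)}{\sqrt\tau},\qquad m_i+\delta_i^b=\frac{f(y_i^b)}{\sqrt\tau}.$$
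Then $\mathbb E\epsilon^2=2Ns^2$, and $\delta$ is centered given the data points. For each $i$, the tuple $(y_i^a,y_i^b,(y_j^b)_{j\ne i})$ has the law of one training example, with weights $P_{ij}(1)/\tau$.

Use Lemma 3 with $\alpha^0=P_{ij}(0)/\tau$ and average over $i$. With $c_i=\beta(y_i^a)+\beta(y_i^b)$ and $c_j'=\beta(y_j^b)$, both bilinear forms are at most
$$\frac{2M}{N\tau}\,\mathbb E\sum_{ij}|P_{ij}(1)-P_{ij}(0)|(c_i+c_j').$$
Since $\mathbb E|(c,c')|^2\lesssim N\sigma_K^2$, Lemma 2(a) and Cauchy–Schwarz bound this by a constant times $M\sqrt N s\sigma_K/\tau\lesssim M^2u\kappa/\tau$. Since $\beta\le4M$, Lemma 2(b) bounds it by a constant times $M^2N^{1/4}s/\tau\lesssim M^2u/\tau$.

For the weights, note that
$$(\xi-\xi^0)(x_1,x_2)=\frac H\tau\,\mathbb E[P_{12}(1)-P_{12}(0)\mid x_1,x_2].$$
The matrix $\dot P(0)$ is linear in $\delta$, so it is conditionally centered and can be subtracted. By exchangeability and Lemma 2(c),
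$$\mathbb E|\xi-\xi^0|\lesssim\frac{\sqrt N\,\mathbb E\epsilon^2}{N\tau}\lesssim\frac{u^2}\tau.$$
Each operator in Definition 1 integrates $\xi$ against a matrix of norm at most $4M^2$. This gives the last claim. $\square$

### B.2 Theorem 2

Keep the batch of B.1 and fix a unit vector $v$. Let $g$ be the family of vectors $K(y_i^a)^\top v$ and $K(y_i^b)^\top v$. Since the rows of $P$ sum to one, the chain rule gives
$$\langle v,\Delta w\rangle=\frac{\mathbb E\,G_1(g)}{N\sqrt\tau}.$$
Write $g=\bar g+\gamma$, where both views of $x_i$ have $\bar g_i=\bar K(x_i)^\top v$.

The family $\gamma$ is conditionally centered, so $\mathbb EG_0(\gamma)=0$. Also $\mathbb E|\gamma|^2\le2N\sigma_K^2$ and $|\gamma|_\infty\le2M$. By Lemma 2(d),
$$|\mathbb EG_1(\gamma)|\lesssim NMu\,\min\big(\kappa,\sqrt{\log N}\big).$$

For the mean part,
$$G_1(\bar g)=\sum_{ij}P_{ij}(1)\langle m_i-m_j,\bar g_i-\bar g_j\rangle+\sum_{ij}P_{ij}(1)\langle\delta_{ij},\bar g_i-\bar g_j\rangle.$$
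The first sum has expectation
$$N\sqrt\tau\;v^\top\mathbb E\big[\xi(x,x')(\bar K(x)-\bar K(x'))(\bar f(x)-\bar f(x'))\big]=N\sqrt\tau\;v^\top\mathrm{COV}\,w.\tag{B1}$$
In the second sum, replacing $P(1)$ by $P(1)-P(0)$ does not change the expectation. Apply Lemma 2(a) with $c_i=|\delta_i^a|$ and $c_j'=|\delta_j^b|$. That expectation then has size $\lesssim M\sqrt N\,\mathbb E\epsilon^2\lesssim NMu^2$. Divide by $N\sqrt\tau$ and maximize over $v$. $\square$

### B.3 Theorem 3

**The data.** Let $\eta=u_*$, $\kappa'=\min(\kappa_*,1)$ and $n=\lfloor\log^2H\rfloor+1$. Let $\nu_1,\nu_2$ be orthonormal and orthogonal to $\mathbb R^n$. We specify the scaled outputs $f/\sqrt\tau$.

- With probability $\pi=1/(2\sqrt H)$ the data point is the *hub*. Each of its views draws a fair sign $\chi$ and has scaled output $(1+\eta\chi)\nu_1+\nu_2$.
- Otherwise it is a *spoke*, with scaled output uniform on $\{\pm\sqrt{(\log H)/n}\}^n$. Spokes are not augmented and have $\chi=0$.

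Let $o$ be the indicator of a spoke. The network input is $y=(\lambda f,\frac M2o,\frac M2\kappa'\chi)$, and the weight matrix is $[\lambda^{-1}I,0,0]$. Then $K(y)=y\otimes I$ and
$$\sigma_f^2=\pi\tau\eta^2,\qquad\sigma_K^2=\pi\big(\lambda^2\tau\eta^2+M^2\kappa'^2/4\big).$$
For small $\lambda>0$ we have $\|K\|\le M$, $u\le u_*$ and $\kappa\le\kappa_*$.

**Two correlations.** Define
$$q_1=-\tau\,\mathbb E\sum_k\alpha_ko_0\chi_k,\qquad q_2=-\tau\,\mathbb E\sum_k\alpha_ko_k\chi_0 .$$
The kernel value between a spoke and a hub view of sign $\pm$ is $\varphi_\pm=H^{-1/2}e^{-1/2-(1\pm\eta)^2/2}$. Thus $\varphi_--\varphi_+\ge2e^{-3/2}\eta/\sqrt H$.

Flipping all signs preserves the law and all distances between hub views. The total weight that a hub anchor puts on spokes increases with $\varphi_{\chi_0}$. Pairing each outcome with its flip therefore gives $q_2\ge0$.

For a spoke anchor, let $Z\ge1$ be the softmax denominator without the first negative. Two independent spokes have mean kernel value
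$$H^{-1}\cosh\big((\log H)/n\big)^n\le e^{1/2}/H.$$
Hence $\mathbb EZ\le1+e^{1/2}+\frac12<4$. Using $\varphi_\pm\le1\le Z$ and Jensen's inequality,
$$q_1=\frac{H\pi(1-\pi)}2\,\mathbb E\Big[\frac{\varphi_-}{\varphi_-+Z}-\frac{\varphi_+}{\varphi_++Z}\Big]\ge\frac{\sqrt H}8\,\mathbb E\frac{\varphi_--\varphi_+}{4Z}\ge\frac\eta{300}.$$

**Test directions.** For a unit output vector $\nu$, let $v_o(\nu)$ and $v_\chi(\nu)$ be the unit weight directions with
$$K^\top v_o(\nu)=\tfrac M2\,o\,\nu,\qquad K^\top v_\chi(\nu)=\tfrac M2\kappa'\chi\,\nu .$$
We have $o_0=o_+$ and $(o_0-o_k)(\chi_0-\chi_k)=-o_0\chi_k-o_k\chi_0$. With $q=q_1+q_2$, it follows that
$$v_o(\nu)^\top\mathrm{OP}\,v_\chi(\nu)=\frac{M^2\kappa'q}{4\tau},\qquad v_o(\nu)^\top\mathrm{OP}^{\rm anc}v_\chi(\nu)=\frac{M^2\kappa'q_1}{4\tau}.$$
On the other hand, $\bar K(x)^\top v_\chi=0$ and $S(x)v_o=0$ for every $x$. So the same matrix entry of $\mathrm{COV}$, $\mathrm{COV}^{\rm anc}$ and $\mathrm{HUB}$ is zero, whatever $\xi$ and $h$ are. This proves the first bound.

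For the second, let $\nu_3=(\nu_1-\nu_2)/\sqrt2$. Then $\langle f,\nu_2\rangle=\sqrt\tau(1-o)$ and $\langle f,\nu_3\rangle=\sqrt{\tau/2}\,\eta\chi$. The same calculation gives
$$\langle v_\chi(\nu_2),\Delta w\rangle=-\frac{M\kappa'q}{2\sqrt\tau},\qquad\langle v_o(\nu_3),\Delta w\rangle=\frac{M\eta q}{2\sqrt{2\tau}}.$$
Both directions are orthogonal to $\mathrm{COV}\,w$ for every $\xi$, because $\bar K^\top v_\chi=0$ and $\langle\bar f,\nu_3\rangle=0$. $\square$

### B.4 Corollary 1

(a) The proof of Theorem 2 uses $K^\top w=f$ only for the equality in (B1).

(b) The path in Lemma 2 stays in the convex hull of the scaled outputs. So $P_{ij}\le e^{D^2/2\tau}/N$ and $|d_{ij}|^2\le D^2/\tau$, and we may take $\Lambda=\Lambda_D$. Integrating (A5) gives Lemma 2(a)–(c) and the first bound in (d) for every $\epsilon$, with $\Lambda_D$ in place of $\sqrt N$ and $\sqrt{N\Lambda_D}$ in place of $N^{3/4}$. Substitute these in B.1 and B.2.

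(c) Put $s=s_f/\sqrt\tau$. By (A1), $\sum_j|\dot P_{ij}|\le2s(4s^2+2\log N)^{1/2}$. Use this for $s\le1$, and the trivial bound $2$ for $s>1$. In both cases $\sum_j|P_{ij}(1)-P_{ij}(0)|\lesssim s\sqrt{\log N}$. Now apply Lemma 3 with $\beta\le4s_K$. $\square$

### B.5 Theorem 4

**Upper bound.** Let $\alpha^0$ be the value of $\alpha=\alpha_1$ when each output is replaced by its augmentation mean. Lemma 3 gives $\|\theta\|,\|\theta^{\rm anc}\|\lesssim M\sigma_K\|\alpha-\alpha^0\|_{L^2}$.

Since $\alpha^0$ is symmetric in $(x,x_1)$,
$$\mathrm{HUB}=\mathbb E\big[(\alpha-\alpha^0)(S(x_1)-S(x))\big].$$
For unit $v$ we have $\mathbb E(v^\top Sv)^2\le M^2\sigma_K^2$, so $\mathrm{HUB}$ obeys the same bound. It remains to show $\|\alpha-\alpha^0\|_{L^2}\lesssim\omega$. The bound $1$ is trivial.

Let $\tau>0$. Write $\delta=f-\bar f$ at each view and $\epsilon=|\delta_0|+|\delta_+|+|\delta_1|$, so that $\|\epsilon\|_{L^2}\le3\sigma_f$. We claim
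$$|\alpha-\alpha^0|\lesssim\epsilon\sqrt{r_0+\tau}/\tau.$$
This is trivial if $\epsilon\ge\sqrt\tau$. Otherwise move linearly from the means to the actual outputs, and let $z=(r_+-r_1+r_0)/\tau$. Along the path $r_+\le\tau/2$, $|\dot r_+|\le\epsilon\sqrt\tau$, and
$$|\dot r_1|\le\epsilon\sqrt{2r_1}\le\epsilon\sqrt{2r_0+\tau+2\tau|z|}.$$
Since $\mathrm{sig}'(z)\le e^{-|z|}$, the claim follows.

Let $\tau=0$. Then $\alpha=1$ exactly when $|f_0-f_1|<(2r_0+|f_0-f_+|^2)^{1/2}$. So $\alpha\ne\alpha^0$ forces
$$\big||\bar f(x)-\bar f(x_1)|-\sqrt{2r_0}\big|\le2|\delta_0|+|\delta_+|+|\delta_1|\le\max\big(4|\delta_0|+2|\delta_+|,\ 2|\delta_1|\big).$$
Now $x_1$ is independent of $(x,\delta_0,\delta_+)$, and $x$ is independent of $(x_1,\delta_1)$. The margin condition therefore gives $\mathbb P(\alpha\ne\alpha^0)\le8\rho\sigma_f$.

**Lower bound.** Use the network of B.3 with $H=1$ and $\kappa'=\sigma_K/M$, where $\sigma_K,\sigma_f$ now denote the prescribed bounds. Give spokes the unscaled output $0$ and the hub the output $(R+\eta\chi)\nu_1$, with $R=\sqrt{2(r_0+\tau)}$ and $\eta\le\sigma_f$.

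As in B.3, the entry between $v_o$ and $v_\chi$ of either difference of operators is at least $M\sigma_K(\alpha^--\alpha^+)/32$. Here $\alpha^\pm$ is the weight at $r_+=0$ and $r_1=(R\pm\eta)^2/2$.

For $\tau=0$, take $\eta=\min(\sigma_f,R)$, which gives $\alpha^--\alpha^+=1$. For $\tau>0$, take $\eta=\min(\sigma_f,\tau/R)$. The two arguments of $\mathrm{sig}$ then lie in $[-9/4,0]$ and differ by $2R\eta/\tau\gtrsim\omega$. $\square$

### B.6 Theorem 5

For the linear loss, $\mathrm{OP}=A\,\mathbb E\,\mathrm{sq}(\bar K(x)-\bar K(x'))$, which is PSD. Conversely, suppose $\mathrm{OP}$ is always PSD. Write $A=\sum_k\alpha_k$ and $r(a,b)=\frac12|a-b|^2$.

**Step 1: every view is balanced.** Take finitely many data points, each with finitely many *types* of view, and prescribe an output for each type. Fix a type $T$. Let the input consist of the prescribed output and one more coordinate. This coordinate is an independent fair sign on type $T$ and $0$ elsewhere.

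Use the linear network that returns the prescribed output, and test $\mathrm{OP}$ on a weight direction that reads the extra coordinate. Cross terms vanish, so
$$\mathbb E\sum_k\alpha_k\big(\mathbf 1[y_k\text{ has type }T]-\mathbf 1[y_+\text{ has type }T]\big)\ge0 .$$
These quantities sum to zero over $T$. Hence each of them is zero.

**Step 2: a functional equation.** Fix outputs $a,b$ and a finitely supported distribution $\mu$ on outputs. With probability $1-\eta$, draw an un-augmented point with output from $\mu$. With probability $\eta$, take a special point whose view has output $b$ with probability $\eta$, and output $a$ otherwise.

Apply Step 1 to the special type with output $b$, divide by $\eta^2$, and let $\eta\to0$. For independent $z_k\sim\mu$,
$$H\,\mathbb E\,\alpha_1\big(0,r(z_1,b),r(z_1,z_2),\dots,r(z_1,z_H)\big)=\mathbb E\,A\big(r(a,b),r(a,z_1),\dots,r(a,z_H)\big).$$
Both sides are homogeneous polynomials of degree $H$ in the masses of $\mu$. Compare the coefficients of a product of $H$ distinct masses. For all distinct $z_1,\dots,z_H$ this gives
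$$\sum_{i=1}^H\alpha_1\big(0,r(z_i,b),(r(z_i,z_k))_{k\ne i}\big)=A\big(r(a,b),r(a,z_1),\dots,r(a,z_H)\big).\tag{B2}$$

**Step 3: $A$ is constant.** By (1), adding the same constant to all arguments leaves $L$ unchanged. So $A$ depends only on the differences $r_k-r_+$.

Take $b,z_1,\dots,z_H$ affinely independent in $\mathbb R^H$. As $a$ varies, the vector $(r(a,z_k)-r(a,b))_k$ ranges over all of $\mathbb R^H$. The left side of (B2) does not involve $a$, so $A$ is constant. Thus $L=Ar_++\Psi(r_1,\dots,r_H)$, and $\alpha_k=-\partial_k\Psi\in[0,A]$.

**Step 4: $\Psi$ is affine.** Given positive $r_1,\dots,r_H$, take $z_1=0$, $b=\sqrt{2r_1}\,e_1$ and $z_k=\sqrt{2r_k}\,e_k$ for $k\ge2$. The vectors $b-z_i$ are linearly independent, so $b\mapsto(r(z_i,b))_i$ is a local diffeomorphism. We can therefore vary $r(z_1,b)$ alone.

By (B2), $\alpha_1$ is locally constant in $r_1$. By symmetry, $\Psi$ is affine in each variable separately, and hence is a polynomial. Its partial derivatives are bounded on the positive orthant, so they are constant. By symmetry each equals $-A/H$. $\square$

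## C Feature Emergence (Section 5)

### C.1 Corollary 2

Apply Theorem 1 with the weight $\xi^0$. This gives the stated formula with
$$c_\pm=p_0p_1\big(\xi^0(0,1)\pm\xi^0(1,0)\big).$$
Let $N_0,N_1$ count the two classes among $N=H+1$ independent points. By exchangeability,
$$c_\pm=\frac t{N\tau}\,\mathbb E\Big[N_0N_1\Big(\frac1{N_0+tN_1}\pm\frac1{N_1+tN_0}\Big)\Big].$$
Both denominators are at most $N$, and $\mathbb EN_0N_1=N(N-1)p_0p_1$. This gives the bound on $c_+$.

Next,
$$c_-=\frac{t(1-t)}{N\tau}\,\mathbb E\,\frac{N_0N_1(N_1-N_0)}{(N_0+tN_1)(N_1+tN_0)}.$$
Swapping $N_0$ and $N_1$ changes the sign of the numerator and fixes the denominator. An outcome with $N_1>N_0$ is at least as likely as its swap. So replacing the denominator by $N^2$ can only lower the expectation. Finally,
$$\mathbb E[N_0N_1(N_1-N_0)]=N(N-1)(N-2)\,p_0p_1(p_1-p_0).\qquad\square$$
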